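\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\lead}{lead}

\title{A Lazy Random Playout and the Oracle Complexity of\\ Contextual Bandits and Hybrid Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total number of calls to an empirical risk minimization oracle needed to compete with $N$ policies over $T$ rounds, given i.i.d.\ contexts and $K$ actions. Against an oblivious adversary, the optimal regret with $M$ calls is $\tilde\Theta(\sqrt T+T/M)$ under full feedback, and $\tilde\Theta(T/M)$ under bandit feedback whenever $M\le (T/K)^{1/3}$. Thus $\tilde\Theta(\sqrt T)$ calls are necessary and sufficient for near-minimax regret under full feedback, where earlier algorithms make a call in every round. For stochastic contextual bandits, the optimal regret is
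$\sqrt{KT\log N}+(K^2T^2\log N/(M+K))^{1/3}$
up to powers of $\log T$. In particular, no algorithm with near-minimax regret can improve on the $\tilde O(\sqrt{KT/\log N})$ calls obtained by Agarwal et al.\ at ICML 2014.
\end{abstract}

\section{Introduction}
Learning a policy from a stream of contexts is a basic problem in online learning. In each of $T$ rounds, the learner sees a context, selects one of $K$ actions and pays its cost. It then observes either the whole cost vector (\emph{full feedback}) or only the cost that it paid (\emph{bandit feedback}). Its \emph{regret} is measured against the best of $N$ policies. Exponential weighting attains regret $O(\sqrt{T\log N})$ in the first case and $O(\sqrt{KT\log N})$ in the second~\cite{ACFS02}, but it visits every policy in every round.

\emph{Oracle-efficient} algorithms replace this enumeration with calls to an empirical risk minimization (ERM) oracle. A call amounts to training a model, so the total number of calls is a natural measure of the cost of such an algorithm. We ask how large this number has to be when the contexts are i.i.d.

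For bandits with \emph{stochastic costs}, uniform exploration followed by a single call gives regret $O(T^{2/3}(K\log N)^{1/3})$~\cite{LZ07}. Dud\'ik et al.~\cite{DHK11} reached near-minimax regret with polynomially many calls, and Agarwal et al.~\cite{AHK14} reduced the number to $\tilde O(\sqrt{KT/\log N})$. They also proved a matching lower bound on the support of any solution to the optimization problem that their algorithm solves. To our knowledge, it has remained open whether a different algorithm can do better. The question became sharper when Simchi-Levi and Xu~\cite{SX22} showed that, under realizability, $O(\log T)$ calls to a \emph{regression} oracle are enough.

For \emph{adversarial costs}, known as the hybrid model~\cite{LM12}, research has concentrated on the regret. Near-minimax rates are now known under full feedback~\cite{RSS12,BDGR22,HHSY22,BuH26} and, following \cite{RS16,SLKS16,BHSS23}, under bandit feedback~\cite{BaH26}. As far as we know, all of these algorithms consult the oracle in every round. Grouping the rounds into $M$ equal batches leads to regret of order $T/\sqrt M$, which saves nothing at the minimax rate.

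\subsection{Our contribution and techniques}
We determine the tradeoff between regret and oracle calls in three settings. An informal version of our results (Theorems \ref{thm:main}, \ref{thm:advlower}, \ref{thm:stochlower} and \ref{thm:stochupper}) follows.

\begin{theorem}[Informal]\label{thm:informal}
Suppose that $N\ge 32T$ and $K\log N\le T$. With $1\le M\le T$ oracle calls in expectation, the optimal expected regret is
\begin{enumerate}
\item $\tilde\Theta(\sqrt T+T/M)$ for oblivious costs and full feedback;
\item $\tilde\Theta(T/M)$ for oblivious costs and bandit feedback, if $M\le (T/K)^{1/3}$;
\item $\tilde\Theta\big(\sqrt{KT\log N}+(K^2T^2\log N/(M+K))^{1/3}\big)$ for stochastic costs and bandit feedback.
\end{enumerate}
The notation hides powers of $\log T$ and, in the first two parts, one factor of $\log N$.
\end{theorem}

To compare with prior work, consider constant $K$. The first part lowers the number of calls for $\tilde O(\sqrt T)$ regret from $T$ to $\tilde\Theta(\sqrt T)$. The second shows that the $T^{2/3}$ rate of \cite{SLKS16,BHSS23} takes $\tilde\Theta(T^{1/3})$ calls. The restriction to oblivious costs is necessary, since an adaptive adversary can force regret $\Omega(T/\sqrt M)$. The third part shows that the algorithms of \cite{LZ07} and \cite{AHK14} are the two endpoints of an optimal tradeoff curve.

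Our algorithm builds on the \emph{one-hot Rademacher hallucinations} of Banihashem, Hajiaghayi, Shin and Springer~\cite{BHSS23}. They observed that a sparse cost estimate is dominated by noise on a single random action, drawn at the largest rate that the estimate can have. They used this comparison to bound a relaxation. We use it to decide when to call the oracle.

We follow a leader that is perturbed by one-hot hallucinations. The worst that a round can do to this leader is to charge its action and no other, and such a charge is itself a one-hot hallucination. This has two consequences. First, adding these charges only tilts the law of the perturbation, so the leader rarely changes (Lemma~\ref{lm:tilt}). Second, the learner can hallucinate the charges in advance, and so test with one oracle call whether the leader is likely to last for $s$ more rounds. It makes no further calls during the longest period that passes the test. This loses only a constant amount of estimated cost per period, in expectation (Lemma~\ref{lm:test}).

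The lower bound in the third part plants the same sparse one-hot pattern in the policies themselves. Each policy marks a hidden set of context--action pairs on which exploration is cheap, and an oracle call uncovers only one such set.

\subsection{Related work}
\textbf{Contextual bandits.}
Our upper bound for stochastic costs is a variant of the algorithm of \cite{AHK14} in which the variance budget is a free parameter. The main new result in that setting is the lower bound. Its hard instances are realizable by a small regression class, so it separates ERM oracles from the regression oracles of \cite{SX22,QZ26}.

\textbf{Lazy online learning.}
Kalai and Vempala~\cite{KV05} solve online linear optimization with $O(\sqrt T)$ oracle calls in fixed dimension, and we use their telescoping argument for the perturbed leader. Their learner rounds the cumulative cost vector and can see when the rounded vector changes. The low-switching algorithm of \cite{GVW10} instead resamples from explicit weights. Neither device is available for a large policy class on an arbitrary context space. Block, Simchowitz and Rakhlin~\cite{BSR23} reduce the number of calls in smoothed learning by using epochs of fixed length. Our test of the leader's stability is in the spirit of propose-test-release~\cite{DL09}.

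\textbf{Oracle-efficient online learning.}
Random playout was developed in \cite{RSS12}. A Poisson number of hallucinated samples was used by Haghtalab et al.~\cite{HHSY22}, and related stability bounds for Gaussian perturbations appear in \cite{BDGR22}. Sampling access to the contexts was removed in \cite{WSS24,BuH26}. Hazan and Koren~\cite{HK16} proved oracle lower bounds for arbitrary experts. Attias, Hanneke and Ramaswami~\cite{AHR25,AHR26} study tradeoffs between regret and oracle calls for adversarial contexts. Our Theorem~\ref{thm:advlower} is an elementary bound in the same spirit, included to show that our algorithm is tight.

\section{Preliminaries}
This section fixes the model and recalls the two tools that we use.

\subsection{Notation and problem setup}
The class $\Pi$ is an indexed list of at most $N$ maps from a context space $\mX$ to $[K]=\{1,\dots,K\}$. We assume $N\ge3$ and $K,T\ge2$, and write
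\[
L=\log N,\qquad \ell=\lceil\log_2T\rceil .
\]
In round $t$ the learner sees $x_t\sim\mD$, drawn independently of the past. It draws an action $a_t$ from a distribution $q_t$ and pays $c_t(a_t)$, where $c_t\in[0,1]^K$. Its regret is
\[
\sum_{t=1}^Tc_t(a_t)-\min_{\pi\in\Pi}\sum_{t=1}^Tc_t(\pi(x_t)).
\]
As in \cite{BHSS23}, the learner can sample from $\mD$; Corollary~\ref{cor:unknown} dispenses with this.

The costs are \emph{stochastic} if the pairs $(x_t,c_t)$ are i.i.d. They are \emph{oblivious} if $c_t$ is a function of $x_1,\dots,x_t$ and of independent randomness. They are \emph{adaptive} if $c_t$ may also depend on the past actions and on $q_t$.

The learner knows $T$, $K$ and $N$, and reaches $\Pi$ only through the \emph{ERM oracle}. A query is a finite list of examples $(z_i,v_i)\in\mX\times\mathbb R^K$, which defines a \emph{score} $S(\pi)=\sum_iv_i(\pi(z_i))$. The oracle returns $\lead(S)$, the minimizer of $S$ with the smallest index. A returned policy can afterwards be evaluated anywhere for free. Since ties are broken in a fixed order,
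\begin{equation}\label{eq:mono}
\lead(S')=\pi\ \text{ and }\ S(\pi')-S(\pi)\ge S'(\pi')-S'(\pi)\ \text{ for all }\pi'
\quad\Longrightarrow\quad\lead(S)=\pi .
\end{equation}

An \emph{$M$-call learner} for a setting makes at most $M$ calls in expectation on every instance of that setting. Our lower bounds allow it to know $\mD$ and to use unlimited computation. We require only that the expected total number of examples in its queries be at most some number $Q=Q(T,K,N)$, which may be arbitrarily large.

\subsection{One-hot hallucinations and control by two points}
Following \cite{BHSS23}, a \emph{one-hot Rademacher vector} is a uniformly random element of $\{\pm e_1,\dots,\pm e_K\}$. For a parameter $\nu\ge L$, draw a $\mathrm{Poisson}(2K\nu)$ number of independent pairs $(z_i,\eps_i)$, where $z_i\sim\mD$ and $\eps_i$ is an independent one-hot Rademacher vector. Define
\begin{equation}\label{eq:H}
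H(\pi)=2\sum_i\eps_i(\pi(z_i))=2(Y^+_\pi-Y^-_\pi),
\end{equation}
where $Y^\pm_\pi$ counts the indices with $\eps_i(\pi(z_i))=\pm1$. For each $\pi$, these two counts are independent $\mathrm{Poisson}(\nu)$ variables.

We also need the case $q=2$ of Talagrand's inequality for control by several points.

\begin{lemma}[{\cite[Theorem 3.1.1]{Tal95}}]\label{lm:talagrand}
Let $\omega=(\omega_1,\dots,\omega_s)$ have i.i.d.\ coordinates in a finite set, and let $\P[\omega\in A]>0$. Define
$f(\omega)=\min_{\omega',\omega''\in A}|\{i:\omega_i\notin\{\omega_i',\omega_i''\}\}|$.
Then $\E[2^{f(\omega)}]\le\P[\omega\in A]^{-2}$.
\end{lemma}

\section{Lazy Playout Algorithm}
We describe one algorithm for both kinds of feedback.

\textbf{Cost estimates.}
The algorithm draws i.i.d.\ sets $O_t\subseteq[K]$, independently of everything else, such that $\P[a\in O_t]=\rho$ for every action $a$. It records
\[
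\hat c_t(a)=c_t(a)\,\ind{a\in O_t},
\]
which is an unbiased estimate of $\rho\,c_t(a)$. Under full feedback we take $O_t=[K]$ and $\rho=1$. Under bandit feedback, the learner \emph{explores} with probability $\gamma$: it plays a uniform action $a_t$ and sets $O_t=\{a_t\}$. Otherwise $O_t=\emptyset$, so that $\rho=\gamma/K$.

\textbf{Perturbed leader.}
The perturbation $H$ is drawn once, and the score before round $t$ is
\[
S_t(\pi)=H(\pi)+\sum_{\tau<t}\hat c_\tau(\pi(x_\tau)).
\]
For oblivious costs, the sum on the right is independent of $H$.

\textbf{Testing the leader.}
A \emph{playout of length $s$} is a list of $\mathrm{Binomial}(s,\rho)$ independent contexts from $\mD$. For a list $X$ of contexts, let $d_X(\pi,\pi')$ be the number of its entries on which $\pi$ and $\pi'$ disagree. Let $S^{\pi,X}$ be the score obtained from $S$ by adding the example $(x,2e_{\pi(x)})$ for every entry $x$ of $X$. Then
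\begin{equation}\label{eq:attack}
S^{\pi,X}(\pi')-S^{\pi,X}(\pi)=S(\pi')-S(\pi)-2d_X(\pi,\pi').
\end{equation}
We say that $S$ \emph{withstands} $X$ if its leader $\pi=\lead(S)$ also satisfies $\lead(S^{\pi,X})=\pi$. Once $\pi$ is known, this can be checked with one call. By \eqref{eq:mono}, a score that withstands a list withstands every sublist.

Algorithm~\ref{alg:lazy} gives the pseudocode. We call one pass of its outer loop an \emph{epoch}. An epoch makes at most $\ell+1$ calls.

\begin{algorithm}[ht]
Draw $H$ as in \eqref{eq:H} and set $t\leftarrow1$\;
\While{$t\le T$}{
$\pi\leftarrow\lead(S_t)$, \quad $s\leftarrow1$\;
\While{$s<T$ and $S_t$ withstands a fresh playout of length $2s$}{$s\leftarrow2s$\;}
\For{$\tau=t,\dots,\min\{t+s-1,T\}$}{
Observe $x_\tau$, play $\pi(x_\tau)$ unless exploring, and record $\hat c_\tau$\;}
$t\leftarrow t+s$\;
}
\caption{Lazy Playout}\label{alg:lazy}
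\end{algorithm}

\section{Analysis}
We now state our guarantees formally. Three of the proofs follow in this section, and the rest are in the appendix. Let $\mE$ be the number of epochs, and let $\pi_t$ be the policy held in round $t$. Our first result shows that there are few epochs.

\begin{theorem}\label{thm:epochs}
For oblivious costs, $\E[\mE]\le1+24\rho T\ell\sqrt{L/\nu}$.
\end{theorem}

The second shows that holding a policy for a whole epoch costs little, however long the epoch is.

\begin{theorem}\label{thm:regret}
For oblivious costs,
\[
\E\Big[\sum_{t=1}^Tc_t(\pi_t(x_t))-\min_{\pi\in\Pi}\sum_{t=1}^Tc_t(\pi(x_t))\Big]\le\frac{6\sqrt{\nu L}+4\,\E[\mE]}{\rho}.
\]
\end{theorem}

Tuning the parameters (Appendix~\ref{app:main}) gives the main upper bound.

\begin{theorem}\label{thm:main}
Let the costs be oblivious and let $R\le T$. Suppose that $R\ge\sqrt{TL\ell}$ under full feedback, or that $R\ge T^{2/3}(KL\ell)^{1/3}$ under bandit feedback. With suitable parameters, Algorithm~\ref{alg:lazy} has expected regret at most $107R$ and makes at most $50\,TL\ell^2/R$ oracle calls in expectation.
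\end{theorem}

\begin{corollary}\label{cor:unknown}
Consider full feedback with $c_t=f_t(x_t)$ for functions $f_t$ fixed in advance. If $\ell\sqrt{KTL}\le R\le T$, then expected regret $O(R)$ is attainable with $O(KTL\ell^2/R)$ expected calls and no sampling access to $\mD$.
\end{corollary}

The next theorem, proved in Appendix~\ref{app:advlower}, gives the lower bounds for adversarial costs. They extend to larger $K$ by adding actions of cost one, and they hold a fortiori under bandit feedback.

\begin{theorem}\label{thm:advlower}
Consider full feedback with $K=2$. Let $M\ge1$ be an integer with $4(M+1)\le T$ and $8M\le N$. Every $M$-call learner has worst-case expected regret at least
\begin{enumerate}
\item[(a)] $T/(32(M+1))$ for oblivious costs;
\item[(b)] $T/(46\sqrt M)$ for adaptive costs.
\end{enumerate}
\end{theorem}

The last two results concern stochastic costs and bandit feedback. They are proved in Section~\ref{sec:stochlower} and Appendix~\ref{app:stochupper}.

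\begin{theorem}\label{thm:stochlower}
Let $M,b\ge1$ be integers and put $n=16(M+K)$. Suppose that $n^b\le N$ and $2bn^2\le(K-1)T$. On some stochastic bandit instance, any given $M$-call learner has expected regret at least
\[
\frac1{128}\left(\frac{b(K-1)^2T^2}{4n}\right)^{1/3}.
\]
\end{theorem}

\begin{theorem}\label{thm:stochupper}
Let $\lambda=\log(2NT^2)$ and $\sqrt{8KT\lambda\log(2T)}\le R\le T$. For stochastic bandit instances, expected regret $O(R)$ is attainable with $O\big((1+K^2T^2\lambda/R^3)\log T\big)$ oracle calls.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:epochs}}
We need two lemmas. The first says that a playout dominates the real rounds, and the second that the perturbed score usually withstands a playout.

\begin{lemma}\label{lm:dom}
Let $\pi$ be a policy determined before round $t$. Let $X$ list the contexts $x_\tau$ with $t\le\tau<t+s$ and $\pi(x_\tau)\in O_\tau$. Given the past, $X$ is distributed as a playout of length $s$. Moreover, for all $\pi'$ and all $t\le t'\le t+s$,
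\[
S_{t'}(\pi')-S_{t'}(\pi)\ge S_t(\pi')-S_t(\pi)-d_X(\pi,\pi').
\]
\end{lemma}
\begin{proof}
Whatever the value of $x_\tau$, the event $\pi(x_\tau)\in O_\tau$ has probability $\rho$. This gives the first claim. The difference $\hat c_\tau(\pi(x_\tau))-\hat c_\tau(\pi'(x_\tau))$ is at most one. It is positive only if $\pi(x_\tau)\in O_\tau$ and $\pi(x_\tau)\ne\pi'(x_\tau)$, which gives the second claim.
\end{proof}

When $t+s>T+1$, we apply this lemma by appending rounds of zero cost.

\begin{lemma}\label{lm:tilt}
Fix a function $F:\Pi\to\mathbb R$ and an integer $j\ge0$. Let $X$ consist of $j$ contexts drawn from $\mD$, independently of each other and of $H$. Then
\[
\P[F+H\text{ does not withstand }X]\le4j\sqrt{L/\nu}.
\]
\end{lemma}
\begin{proof}
We may assume $1\le j\le\sqrt\nu$, since the claim is otherwise trivial. Write $S=F+H$, $\hat\pi=\lead(S)$ and $\kappa=j/\nu$. We first consider a list $\tilde X$ with a $\mathrm{Poisson}(j)$ number of entries.

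By \eqref{eq:mono} and \eqref{eq:attack}, $\lead(S^{\pi,\tilde X})=\pi$ implies $\hat\pi=\pi$. Therefore
\[
\P[S\text{ withstands }\tilde X]=\sum_{\pi\in\Pi}\P[\lead(S^{\pi,\tilde X})=\pi].
\]
Fix $\pi$. The pairs $(z_i,\eps_i)$ form a Poisson process that gives mass $\nu$ to the set $\{(z,e_{\pi(z)}):z\in\mX\}$. Passing from $S$ to $S^{\pi,\tilde X}$ superimposes an independent Poisson process on this set, and so multiplies the intensity there by $1+\kappa$. The resulting process has density $(1+\kappa)^{Y_\pi^+}e^{-j}$ with respect to the original one. Hence
\begin{align*}
\P[S\text{ withstands }\tilde X]
&=\sum_{\pi\in\Pi}\E\big[\ind{\hat\pi=\pi}(1+\kappa)^{Y^+_\pi}e^{-j}\big]\\
&=\E\big[\exp\big(Y^+_{\hat\pi}\log(1+\kappa)-j\big)\big]
\ \ge\ 1+\log(1+\kappa)\,\E[Y^+_{\hat\pi}]-j .
\end{align*}
For $u\ge0$ we have $\E[e^{u(\nu-Y_\pi^+)}]\le e^{\nu u^2/2}$, so $\E[\max_\pi(\nu-Y^+_\pi)]\le\sqrt{2\nu L}$. Using $\kappa-\kappa^2/2\le\log(1+\kappa)\le\kappa$, we obtain
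\[
\P[S\text{ does not withstand }\tilde X]\le\frac{j^2}{2\nu}+j\sqrt{\frac{2L}{\nu}}\le2j\sqrt{\frac L\nu},
\]
where the last step uses $j\le\sqrt\nu$ and $L\ge1$.

The probability of failure is nondecreasing in the number of entries of the list. Since $j$ is a median of $\mathrm{Poisson}(j)$, passing from $\tilde X$ to $X$ costs at most a factor of two.
\end{proof}

We can now count the epochs. Every epoch, except possibly the last, ends its doubling with a failed test of length $2s$, where $s<T$ is a power of two. There are $\ell$ such values of $s$. For each of them, divide the rounds into $\lceil T/s\rceil\le2T/s$ consecutive intervals of length $s$.

An epoch that runs a test of length $2s$ has final length at least $s$. So at most one such epoch starts in each interval. We may therefore draw in advance one playout $X'$ of length $2s$ for each pair consisting of a value $s$ and an interval, without changing the law of the algorithm.

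Fix such a pair. Let $t_0$ be the first round of the interval and let $\pi=\lead(S_{t_0})$. Let $X$ be the list that Lemma~\ref{lm:dom} associates with $\pi$ and this interval. Suppose that $S_{t_0}$ withstands the concatenation $XX'$. Then Lemma~\ref{lm:dom}, \eqref{eq:mono} and \eqref{eq:attack} show that, for every $t$ in the interval, $S_t$ has leader $\pi$ and withstands $X'$. In that case the test cannot fail.

The time $t_0$ is deterministic, so $F=S_{t_0}-H$ is independent of $H$. Given $F$ and $H$, the list $XX'$ is a playout of length $3s$, with $3s\rho$ entries in expectation. By Lemma~\ref{lm:tilt}, the probability that the test is run and fails is at most $12s\rho\sqrt{L/\nu}$. Summing over the intervals and over $s$ gives
\[
\E[\mE]\le1+\ell\cdot24\rho T\sqrt{L/\nu}.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:regret}}
For a score $S$ with leader $\pi$ and a list $X$, define the \emph{deficit}
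\[
D(S,X)=\max_{\pi'\in\Pi}\big\{S(\pi)-S(\pi')+d_X(\pi,\pi')\big\}\ge0 .
\]
A test charges the leader twice as much as a real round can. The next lemma uses this margin to turn a probability of passing into a bound on the expected deficit.

\begin{lemma}\label{lm:test}
Fix a score $S$ and let $X$ be a playout of length $s$. If $S$ withstands $X$ with probability $p>0$, then $\E[D(S,X)]\le2\log_2(1/p)$.
\end{lemma}
\begin{proof}
Generate $X=X(\omega)$ from $s$ i.i.d.\ pairs $\omega_i=(z_i,\beta_i)$, where $z_i\sim\mD$ and $\beta_i\sim\mathrm{Bernoulli}(\rho)$, by keeping the $z_i$ with $\beta_i=1$. A context $z$ matters only through the vector $(\pi'(z))_{\pi'\in\Pi}$, so we may assume that $\omega_i$ takes finitely many values.

Let $A$ be the set of $\omega$ for which $S$ withstands $X(\omega)$. By \eqref{eq:attack}, every $\omega'\in A$ satisfies $d_{X(\omega')}(\pi,\pi')\le(S(\pi')-S(\pi))/2$ for all $\pi'$. Choose $\omega',\omega''\in A$ attaining $f(\omega)$ in Lemma~\ref{lm:talagrand}. Then
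\[
d_{X(\omega)}(\pi,\pi')\le d_{X(\omega')}(\pi,\pi')+d_{X(\omega'')}(\pi,\pi')+f(\omega)\le S(\pi')-S(\pi)+f(\omega).
\]
Thus $D(S,X(\omega))\le f(\omega)$. Lemma~\ref{lm:talagrand} and Jensen's inequality finish the proof.
\end{proof}

Consider an epoch that holds $\pi$ in rounds $t,\dots,t'-1$. Let $X$ be the list of Lemma~\ref{lm:dom} for its final length $s$, and let $D=D(S_t,X)$. That lemma gives $S_{t'}(\pi)\le\min S_{t'}+D$. Since $S_t(\pi)=\min S_t$,
\begin{equation}\label{eq:epoch}
\sum_{\tau=t}^{t'-1}\hat c_\tau(\pi(x_\tau))=S_{t'}(\pi)-S_t(\pi)\le\min S_{t'}-\min S_t+D .
\end{equation}

Condition on everything before the tests of this epoch. Let $p_i$ be the probability that $S_t$ withstands a playout of length $2^i$. The final length equals $2^i$ with probability at most $p_1\cdots p_i$, and the tests are independent of the future contexts and sets $O_\tau$. If the final length is one, then $D\le1$. By Lemma~\ref{lm:test} and the inequality $p\log(1/p)\le1-p$, the conditional expectation of $D$ is at most
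\[
1+\sum_{i\ge1}p_1\cdots p_i\cdot2\log_2\frac1{p_i}
\le1+\frac2{\log2}\sum_{i\ge1}p_1\cdots p_{i-1}(1-p_i)\le1+\frac2{\log 2}\le4 .
\]
Summing \eqref{eq:epoch} over the epochs and using $S_1=H$ now gives
\[
\rho\,\E\Big[\sum_{t=1}^Tc_t(\pi_t(x_t))\Big]\le\E[\min S_{T+1}]-\E[\min H]+4\,\E[\mE].
\]
Let $\pi^*$ be the best policy in hindsight for the true costs. The contexts and costs, and hence $\pi^*$, are independent of $H$ and of the sets $O_t$. Therefore
\[
\E[\min S_{T+1}]\le\E[S_{T+1}(\pi^*)]=\rho\,\E\Big[\sum_{t=1}^Tc_t(\pi^*(x_t))\Big].
\]
Finally, $\E[e^{-uH(\pi)/2}]=e^{2\nu(\cosh u-1)}\le e^{2\nu u^2}$ for $0<u\le1$. Taking $u=\sqrt{L/\nu}$ gives $-\E[\min H]\le2(L/u+2\nu u)=6\sqrt{\nu L}$, which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:stochlower}}\label{sec:stochlower}
All of our lower bounds use random instances of the following form. The distribution $\mD$ is uniform on a finite set $\mX$ with $|\mX|\ge T(T+Q)$. Each context $x$ has an independent random \emph{seed} $h_x$, which determines the actions of all policies at $x$. The costs in round $t$ are a function of $x_t$, $h_{x_t}$, $q_t$ and independent randomness. A lower bound on the regret averaged over the seeds implies the same bound for some fixed seeds.

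The learner's \emph{view} consists of its own randomness, the contexts, the feedback, and the indices and complete tables of the returned policies. We may assume that calls are made after a context is seen and before the action is chosen. Round $t$ is \emph{quiet} if it contains no call and $x_t$ has appeared in no earlier round or query.

\begin{lemma}\label{lm:quiet}
An $M$-call learner has at most $M+1$ non-quiet rounds in expectation. In a quiet round $t$, the law of $h_{x_t}$ given the view before the feedback is its prior law, conditioned on the actions of the returned policies at $x_t$.
\end{lemma}
\begin{proof}
The context $x_t$ has appeared before with probability at most $(T+Q)/|\mX|\le1/T$, which gives the first claim. For the second, fix an outcome in which round $t$ is quiet. Replace $h_{x_t}$ by any seed under which the returned policies take the same actions at $x_t$. No earlier cost or oracle answer changes, so the view is the same.
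\end{proof}

\textbf{The instance.}
Put $k=K-1$ and label the actions $0,1,\dots,k$. Split $\mX$ into $b$ blocks of equal size. The seed $h_x$ is a uniformly random injection from $[k]$ to $[2n]$, and we call $h_x(a)$ the \emph{owner} of action $a$ at $x$.

There is one policy for each $(j_1,\dots,j_b)\in[n]^b$. At a context of block $i$, it plays the action owned by $j_i$ if there is one, and action $0$ otherwise. Thus it leaves action $0$ with probability $k/(2n)$, and then plays a uniformly random action. Define
\[
U=\frac{kT}{2nb}\ge n\ge48,\qquad\Delta=\frac18\Big(\frac nU\Big)^{1/3}\le\frac18 .
\]
Draw independent $J_1,\dots,J_b$, each equal to $0$ with probability $1/2$ and otherwise uniform on $[n]$. The costs are independent Bernoulli variables. In block $i$, an action has mean cost $1/2-\Delta$ if its owner is $J_i$, mean cost $3/4$ if its owner exceeds $n$, and mean cost $1/2$ in all other cases, including action $0$.

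Some policy has the smallest mean cost at every context. The expected regret is therefore at least the sum, over the blocks, of the learner's expected excess mean cost in that block. Fix a block $i$ and the values $J_{i'}$ for $i'\ne i$. Let $\P_j$ and $\E_j$ refer to $J_i=j$, with the seeds still random, and let $r_j$ be the expected excess in block $i$ under $\P_j$. We will show that
\begin{equation}\label{eq:block}
\max\Big\{r_0,\ \frac1n\sum_{j=1}^nr_j\Big\}\ge\frac{\Delta U}8 .
\end{equation}
The expected regret is then at least $b\Delta U/16$, which is the stated bound.

\textbf{Blind exploration is expensive.}
Say that $j\in[n]$ is \emph{revealed} once the oracle has returned a policy with $j_i=j$. A play in block $i$ is \emph{blind} if the action is nonzero and its owner has not been revealed. Let $B$ be the expected number of blind plays in quiet rounds under $\P_0$.

By Lemma~\ref{lm:quiet}, the owner in such a play is uniform over the unrevealed elements of $[2n]$. It exceeds $n$ with probability at least $1/2$, so $r_0\ge B/8$. This proves \eqref{eq:block} if $B\ge\Delta U$. From now on assume $B<\Delta U$.

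\textbf{Without it, the best policy stays hidden.}
Let $C_j$ count the plays in block $i$ of an action owned by $j$ before $j$ is revealed. Every such play is blind. Since $M+1\le n/16$,
\begin{equation}\label{eq:hits}
\frac1n\sum_{j=1}^n\E_0[C_j]\le\frac{B+M+1}n\le\frac{\Delta U}n+\frac1{16}.
\end{equation}
Let $U_j$ count the rounds of block $i$ in which $j$ owns an action. Then $\E_0[U_j]=U$. Two rounds are positively correlated only through a repeated context, so $\mathrm{Var}(U_j)\le U+TU/|\mX|\le2U$. Define the event
\[
G_j=\{j\text{ is never revealed},\ C_j\le U/4,\ U_j\ge U/2\}.
\]
Under $\P_0$, and on average over $j$, its three conditions fail with probabilities at most
\[
\frac Mn\le\frac1{16},\qquad\frac{4\Delta}n+\frac1{4U}\le\frac1{16},\qquad\frac8U\le\frac16 .
\]
These bounds use, respectively, that a call reveals at most one owner in the block, Markov's inequality with \eqref{eq:hits}, and Chebyshev's inequality.

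The event $G_j$ is determined by the seeds and by the view up to the moment when $j$ is revealed, or up to the end if it never is. Under $\P_0$ and $\P_j$, these data differ only in the law of the feedback on the plays counted by $C_j$. By the chain rule, their relative entropy is
\[
-\tfrac12\log(1-4\Delta^2)\,\E_0[C_j]\le4\Delta^2\,\E_0[C_j].
\]
By \eqref{eq:hits} and $\Delta^3U/n=1/512$, its average over $j$ is at most $1/128+1/256$. Pinsker's and Jensen's inequalities then show that $|\P_j[G_j]-\P_0[G_j]|$ is at most $1/8$ on average. Hence
\[
\frac1n\sum_{j=1}^n\P_j[G_j]\ge1-\frac1{16}-\frac1{16}-\frac16-\frac18\ge\frac12 .
\]
On $G_j$, the learner misses an action owned by $j$ in at least $U/4$ rounds. Under $\P_j$, each miss has excess at least $\Delta$. This proves \eqref{eq:block}.\qed

\section{Conclusion}
We used one-hot hallucinations to predict how long a perturbed leader will last, and determined the tradeoff between regret and ERM calls in three settings. Near-minimax regret takes about $\sqrt T$ calls for oblivious costs with full feedback, and about $\sqrt{KT/\log N}$ calls for stochastic contextual bandits.

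Some cases remain open. For oblivious costs with bandit feedback, our bounds match only up to $M=(T/K)^{1/3}$, and we do not know whether $\tilde O(\sqrt T)$ calls suffice for $\tilde O(\sqrt T)$ regret. For adaptive costs, we have shown that nearly one call per round is needed at the minimax rate, but we have no matching upper bound when $M\ll T$. Our bounds for oblivious costs also leave a gap of one factor of $\log N$.

\begin{thebibliography}{99}\small
\bibitem{ADK12} A. Agarwal, M. Dud\'ik, S. Kale, J. Langford, and R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
\bibitem{AHK14} A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
\bibitem{AHR25} I. Attias, S. Hanneke, and A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. NeurIPS, 2025.
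\bibitem{AHR26} I. Attias, S. Hanneke, and A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
\bibitem{ACFS02} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
\bibitem{BaH26} K. Banihashem and M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
\bibitem{BHSS23} K. Banihashem, M. Hajiaghayi, S. Shin, and M. Springer. An improved relaxation for oracle-efficient adversarial contextual bandits. NeurIPS, 2023.
\bibitem{BDGR22} A. Block, Y. Dagan, N. Golowich, and A. Rakhlin. Smoothed online learning is as easy as statistical learning. COLT, 2022.
\bibitem{BSR23} A. Block, M. Simchowitz, and A. Rakhlin. Oracle-efficient smoothed online learning for piecewise continuous decision making. COLT, 2023.
\bibitem{BuH26} G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
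\bibitem{DHK11} M. Dud\'ik, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, and T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.
\bibitem{DL09} C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
\bibitem{GVW10} S. Geulen, B. V\"ocking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
\bibitem{HHSY22} N. Haghtalab, Y. Han, A. Shetty, and K. Yang. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.
\bibitem{HK16} E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.
\bibitem{KV05} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.
\bibitem{LZ07} J. Langford and T. Zhang. The epoch-greedy algorithm for contextual multi-armed bandits. NeurIPS, 2007.
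\bibitem{LM12} A. Lazaric and R. Munos. Learning with stochastic inputs and adversarial outputs. J. Comput. Syst. Sci., 2012.
\bibitem{QZ26} H. Qin and C. Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
\bibitem{RSS12} A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. NeurIPS, 2012.
\bibitem{RS16} A. Rakhlin and K. Sridharan. BISTRO: An efficient relaxation-based method for contextual bandits. ICML, 2016.
\bibitem{SX22} D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Math. Oper. Res., 2022.
\bibitem{SLKS16} V. Syrgkanis, H. Luo, A. Krishnamurthy, and R. Schapire. Improved regret bounds for oracle-based adversarial contextual bandits. NeurIPS, 2016.
\bibitem{Tal95} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IH\'ES, 81, 1995.
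\bibitem{WSS24} C. Wu, J. Sima, and W. Szpankowski. Oracle-efficient hybrid online learning with unknown distribution. COLT, 2024.
\end{thebibliography}

\appendix

\section{Proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:unknown} and Theorem~\ref{thm:informal}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\nu\ge L\ge1$, Theorems \ref{thm:epochs} and \ref{thm:regret} bound the expected regret of the policies $\pi_t$ by
\begin{equation}\label{eq:combined}
\frac{10\sqrt{\nu L}}\rho+96\,T\ell\sqrt{\frac L\nu}.
\end{equation}
Take $\rho=1$ under full feedback. Under bandit feedback take $\gamma=R/T$, so that $\rho=R/(KT)$ and exploration adds at most $R$ to the regret. In both cases the hypothesis on $R$ reads $\rho R^2\ge TL\ell$.

Set $\nu=\rho^2R^2/L$. Since $R\le T$, we have $\rho R\ge L$, and so $\nu\ge L$. The bound \eqref{eq:combined} equals $10R+96TL\ell/(\rho R)\le106R$. By Theorem~\ref{thm:epochs}, the expected number of calls is at most $(\ell+1)(1+24TL\ell/R)\le50TL\ell^2/R$.
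\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
Play arbitrarily for $\lceil20KL\rceil$ rounds, at a cost of $O(\sqrt{KTL})$, and then proceed in phases. After $t$ rounds, start a fresh copy of Algorithm~\ref{alg:lazy} with horizon $T'=\lfloor t/(10K)\rfloor$ and $\nu=T'\ge L$. Let $O_\tau=[K]$ with probability $\rho=\sqrt{KTL}/R$, and $O_\tau=\emptyset$ otherwise. Pad the last phase with rounds of zero cost.

The copy uses $x_1,\dots,x_t$, in order, as its samples from $\mD$. These are independent of the contexts and costs of the phase. An epoch of final length $s$ uses fewer than $4s$ samples, and the final lengths sum to at most $3T'$. The playouts thus need at most $12T'\le6KT'$ samples. The perturbation needs more than $4KT'$ samples with probability at most $1/(2KT')$, by Chebyshev's inequality. In that case we play arbitrarily for the phase, which adds $O(1)$ to its expected regret.

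There are $O(K\ell)$ phases, and the square roots of their lengths sum to $O(\sqrt{KT})$. Summing \eqref{eq:combined} gives regret $O(\sqrt{KTL}(1/\rho+\ell))=O(R)$. Summing Theorem~\ref{thm:epochs} gives $O(\ell^2(K+\rho\sqrt{KTL}))=O(KTL\ell^2/R)$ calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:informal}]
For the first two parts, apply Theorem~\ref{thm:main} with $R$ equal to the larger of $50TL\ell^2/M$ and the smallest permitted value. If this exceeds $T$, the upper bound is trivial. The lower bounds follow from Theorem~\ref{thm:advlower}(a) and the classical $\Omega(\sqrt T)$ bound for two experts. The latter also covers the case $4(M+1)>T$.

For the upper bound in the third part, use Theorem~\ref{thm:stochupper} if $M\ge\max\{K,C\log T\}$ for a large constant $C$. Otherwise, explore uniformly and then make one call, which gives regret $O(T^{2/3}(KL)^{1/3})$~\cite{LZ07}.

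For the lower bound, every learner has regret $\Omega(\sqrt{KTL/\log K})$ on some stochastic instance~\cite{ADK12}. Put $n=16(M+K)\le32T$ and $b=\lfloor L/\log n\rfloor\ge1$. If $2bn^2\le(K-1)T$, Theorem~\ref{thm:stochlower} supplies the second term. Otherwise $M+K=\Omega(\sqrt{KT/L})$, and the second term is $O(\sqrt{KTL})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:advlower}}\label{app:advlower}
We use the framework of Section~\ref{sec:stochlower} with actions $\{0,1\}$. There are $n$ policies $\pi^1,\dots,\pi^n$, whose values are independent fair bits. Each round has a label $y_t$, and $c_t(a)=\ind{a\ne y_t}$.

\textbf{Part (a).}
Let $n=4(M+1)$, and fix $n$ disjoint windows of $\lfloor T/n\rfloor$ consecutive rounds each. Under $\P_0$, all labels are independent fair bits. Under $\P_{w,j}$ the same holds, except that $y_t=\pi^j(x_t)$ in window $w$.

For $t$ in window $w$, let $G_t$ be the event that $\pi^j$ was not returned before the window and that all rounds of the window up to and including $t$ are quiet. By Lemma~\ref{lm:quiet}, on $G_t$ the label $y_t$ is a fair bit given the view, under $\P_{w,j}$ as well as under $\P_0$. Induction on $t$ shows that the two laws of the view agree on $G_t$. Hence
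\[
\P_{w,j}[G_t]=\P_0[G_t]\ge1-\P_0[\pi^j\text{ is ever returned}]-\P_0[\text{window }w\text{ has a non-quiet round}].
\]
The average of the right side over $w$ and $j$ is at least $1-(2M+1)/n\ge1/2$.

Outside the window, the learner and $\pi^j$ both have expected cost $1/2$ per round. Inside it, $\pi^j$ pays nothing, while the learner pays at least $\P_{w,j}[G_t]/2$ in expectation. The average regret is thus at least $\lfloor T/n\rfloor/4\ge T/(32(M+1))$.

\textbf{Part (b).}
Let $n=8M$ and $\bar\pi(x)=\frac1n\sum_j\pi^j(x)$. The adversary sets $y_t=\ind{\bar\pi(x_t)>q_t(1)}$. The learner's expected cost then exceeds the average cost of the policies by $|\bar\pi(x_t)-q_t(1)|$.

Consider a quiet round in which $r\ge n/2$ policies have not been returned. Given the view, $n\bar\pi(x_t)$ is a constant plus a variable $Z\sim\mathrm{Binomial}(r,1/2)$. For every real $z$, symmetry and Khintchine's inequality give $\E|Z-z|\ge\E|Z-r/2|\ge\sqrt{r/8}$. The expected excess in this round is therefore at least $1/(4\sqrt n)$.

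By Markov's inequality, the learner makes more than $n/2$ calls with probability at most $1/4$. So the expected number of rounds of the above kind is at least $T-(M+1)-T/4\ge T/4$. The expected regret is at least $T/(16\sqrt{8M})\ge T/(46\sqrt M)$.\qed

\section{Proof of Theorem~\ref{thm:stochupper}}\label{app:stochupper}
We adapt the algorithm and potential argument of \cite{AHK14}, with variance budget
\[
V=\frac{R^2}{\lambda T}\ge8K\log(2T).
\]
Let $\bar c(\pi)=\E[c_t(\pi(x_t))]$ and $g=\bar c-\min\bar c$. Phase $m=0,1,\dots$ has $2^m$ rounds and accuracy $\epsilon_m=16\sqrt{V\lambda/2^m}$. Let $m_0$ be the largest $m$ with $\epsilon_m\ge1$, and play arbitrarily before phase $m_0$. We enter each phase $m\ge m_0$ with an estimate $\hat g\ge0$ and a policy $\hat\pi$ such that $\hat g(\hat\pi)=0$ and
\begin{equation}\label{eq:inv}
|\hat g(\pi)-g(\pi)|\le g(\pi)/2+\epsilon_m\qquad\text{for all }\pi .
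\end{equation}
For $m=m_0$ we take $\hat g=0$ and any policy. Fix a phase, and write $\epsilon=\epsilon_m<\sqrt2$ and $\mu=\epsilon/(4K)$.

\textbf{Building the distribution.}
We grow a list of policies $\pi^1,\dots,\pi^k$, starting from the empty list. Define
\[
w(x,a)=1+|\{j\le k:\pi^j(x)=a\}|,\qquad v(\pi)=\E_{x\sim\mD}\Big[\frac1{\mu\,w(x,\pi(x))}\Big].
\]
At each step, form an empirical version $\hat v$ of $v$ from fresh contexts. By Hoeffding's inequality, $\mathrm{poly}(K,T,L)$ contexts per step ensure that $\max_\pi|\hat v(\pi)-v(\pi)|\le V/2$ at all steps with probability at least $1-1/T$. We assume this event.

One oracle call maximizes $\hat v(\pi)-V\hat g(\pi)/\epsilon$. If the maximum exceeds $3V/2$, we append the maximizer, which satisfies $v(\pi)>V(1+\hat g(\pi)/\epsilon)$. Otherwise we stop, and \eqref{eq:inv} gives
\begin{equation}\label{eq:var}
v(\pi)\le V\Big(2+\frac{\hat g(\pi)}\epsilon\Big)\le V\Big(3+\frac{3g(\pi)}{2\epsilon}\Big)\qquad\text{for all }\pi .
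\end{equation}

The potential $\E_x[\sum_a\log w(x,a)]$ starts at zero and is at most $K\log(1+k/K)$ by concavity. Appending $\pi$ raises it by at least $\mu v(\pi)/2$. As long as $k\le1/\mu$, we have $1+k/K\le1+4/\epsilon\le2T$, and hence
\begin{equation}\label{eq:list}
\mu\sum_{j\le k}\Big(1+\frac{\hat g(\pi^j)}\epsilon\Big)\le\frac{2K\log(2T)}V\le\frac14 .
\end{equation}
This implies $k\le1/(4\mu)$, and so $k+1\le1/\mu$. By induction, \eqref{eq:list} holds at every step. Should an estimate fail and \eqref{eq:list} be violated, the learner stops calling the oracle and plays arbitrarily.

The phase makes $k+O(1)$ calls, and $k\le8K^2\log(2T)/(\epsilon_mV)$ by \eqref{eq:list}. Summing over the phases, for which $2^m\le T$, gives the stated number of calls.

\textbf{Regret in the phase.}
At context $x$, play action $a$ with probability
\[
\mu\,w(x,a)+(1-\mu K-\mu k)\,\ind{\hat\pi(x)=a}.
\]
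This is a distribution because $\mu K<1/2$ and $\mu k\le1/4$. By \eqref{eq:inv}, $g\le2\hat g+2\epsilon$. Together with \eqref{eq:list}, this bounds the expected excess over $\min\bar c$ in each round by
\[
\mu K+2\mu\sum_{j\le k}\hat g(\pi^j)+2\epsilon\le3\epsilon .
\]

\textbf{The next estimate.}
Let $\tilde c(\pi)$ be the importance-weighted average cost of $\pi$ over the phase. Its terms lie in $[0,1/\mu]$ and have variance at most $v(\pi)$. By Bernstein's inequality and \eqref{eq:var}, with probability at least $1-T^{-2}$, every $\pi$ satisfies
\[
|\tilde c(\pi)-\bar c(\pi)|\le\sqrt{\frac{2v(\pi)\lambda}{2^m}}+\frac\lambda{\mu2^m}
\le\frac\epsilon{16}\sqrt{6+\frac{3g(\pi)}\epsilon}+\frac\epsilon{16}
\le\frac\epsilon4+\frac{g(\pi)}{16}.
\]
It follows that $|\min\tilde c-\min\bar c|\le\epsilon/4$. One call finds a minimizer $\hat\pi$ of $\tilde c$. The new estimate $\hat g=\tilde c-\min\tilde c$ satisfies $|\hat g-g|\le g/16+\epsilon_m/2$, which implies \eqref{eq:inv} for phase $m+1$.

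The learner's expected cost therefore exceeds $T\min\bar c$ by at most $3\sum_m2^m\epsilon_m+O(1)=O(R)$. The expected cost of the best policy in hindsight is at least $T\min\bar c-\sqrt{TL/2}$, by Hoeffding's lemma. Since $\sqrt{TL/2}\le R$, the theorem follows.\qed

\end{document}
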